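# A Critical Confidence Level for Robust Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how reliably a point with small gradient can be found from corrupted gradients of a smooth objective. If gradients are known up to an error $\Delta$ and the objective increases outside a ball, exhaustive search reaches any gradient norm $r>\Delta$ with certainty, and gradient descent reaches it in mean square. We prove that for $\Delta<r<2\Delta$ there is a critical probability of success, equal to $\sqrt{1-\Delta^2/r^2}$ for $r\le\sqrt2\Delta$ and to $r/(2\Delta)$ beyond. Any smaller probability is attained with a number of queries independent of the dimension $d$. Any larger one requires $e^{\Theta(d)}$ queries, whatever the algorithm. The same transition occurs for heavy-tailed samples under Huber contamination, which shows how far the non-convex guarantee of quantile-clipped SGD can be improved. When the error may grow with the gradient, the hard targets $r$ span an arbitrarily large factor. Even for strongly convex objectives, targets close to $\Delta$ have a cost polynomial in the inverse failure probability.

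## 1 Introduction

Stochastic gradient methods tolerate outliers once the influence of each sample is limited, for instance by clipping or by a robust estimate of the mean (Diakonikolas et al., 2019; Prasad et al., 2020). The outliers leave a bias that no amount of data removes, and it is customary to identify the resulting error with that of robust mean estimation. The confidence level is seen as a secondary matter. A bound in expectation can usually be made to hold with probability $1-\delta$ at the cost of a factor $\log(1/\delta)$ in the sample size.

We consider a smooth objective $\mathcal L$ on $\mathbb R^d$ and the problem of finding $\widehat\theta$ such that
$$\|\nabla\mathcal L(\widehat\theta)\|\le r. \tag{1}$$
Merad and Gaïffas (2024) study this problem when the gradient noise has $q$-th moment at most $B^q$ and each sample is an outlier with probability $\eta$. Their Proposition 3 shows that the stationary distribution of quantile-clipped SGD satisfies
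$$\mathbb E\|\nabla\mathcal L(\theta)\|^2\le\big(\tfrac{20}{3}+o(1)\big)\,\eta^{2-2/q}B^2\qquad(\eta\to0). \tag{2}$$
They argue that this order is optimal by analogy with mean estimation. For strongly convex objectives they also obtain high confidence by aggregating independent runs, but they give no such counterpart to (2).

We show that the analogy with mean estimation is exact in mean square, down to the leading constant, and that it fails at high confidence. High confidence costs either twice the error or exponentially many samples.

**Contributions.**

- For gradients known up to an error $\Delta$, we find the exact success probability at which the query complexity of (1) jumps from dimension-free to exponential in $d$ (Theorem 1). The lower bound covers all randomized algorithms, with no restriction on time or memory.
- For heavy-tailed and corrupted samples, the best constant in (2) over all algorithms is $1$ (Corollary 1). For a bound valid at every confidence level with subexponentially many samples, the best constant is $4$ (Theorem 2).
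- When the error may grow with the gradient, the ratio between the two attainable errors can be arbitrarily large (Proposition 2).
- For well-conditioned strongly convex objectives and $r<2\Delta/\sqrt3$, deterministic algorithms need exponentially many queries. Randomized ones need a number polynomial in $1/\delta$ (Theorem 3).

**Related works.** Mean-square bounds for biased gradients are given by Ajalloeian and Stich (2020), and stopping rules based on the observed gradient by Stonyakin et al. (2023). Yin et al. (2019) determine the attainable gradient norm under adversarial errors up to a constant factor. Confidence can be boosted by validation (Ghadimi and Lan, 2013) or by aggregation (Hsu and Sabato, 2016; Davis et al., 2021). These procedures lose a constant factor in accuracy. Without corruption, a constant factor in the sample size makes up for the loss. Our results show that with corruption it does not.

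The standard lower bounds for (1) are polynomial in the problem parameters (Carmon et al., 2020; Arjevani et al., 2023). Shyam and Bullins (2026) extend this line of work to biased oracles, for zero-respecting algorithms and constant success probability. Superpolynomial lower bounds are known for perturbed function values (Singer and Vondrák, 2015; Jin et al., 2018) and for min-max problems (Daskalakis et al., 2021). We know of no earlier result that locates such a transition in the confidence level.

Our construction combines two classical ideas. The first is a vector field whose zero is hidden at the end of a long path (Lin and Sternfeld, 1985; Hirsch et al., 1989; Rubinstein, 2016). We analyze it with a random chain argument as in Carmon et al. (2020). The second is the use of fine oscillations to align a gradient with a prescribed field (Nash, 1954; Alberti, 1991; Müller, 1999).

**Agenda.** Section 2 gives the assumptions and three baseline guarantees. Section 3 contains the results for non-convex objectives, and Section 4 those for strongly convex ones. All proofs are in the appendix.

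## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norms. The first two assumptions hold throughout.

**Assumption 1.** *The gradient of $\mathcal L$ is $L$-Lipschitz.*

**Assumption 2.** *We have $\langle\nabla\mathcal L(\theta),\theta\rangle\ge0$ whenever $\|\theta\|\ge R$.*

Assumption 2 places a global minimizer in the ball of radius $R$, so that $\mathcal L(0)-\min\mathcal L\le LR^2/2$. It plays the role of the identifiability condition of Merad and Gaïffas (2024, Theorem 2). Our hard instances also satisfy that condition, since their gradient norm tends to infinity with $\|\theta\|$.

We consider two ways of observing gradients. The first is their model for non-convex objectives.

**Assumption 3 (corrupted samples).** *A query at $\theta$ returns an independent draw from $(1-\eta)\mathcal D_{\mathcal I}(\theta)+\eta\mathcal D_{\mathcal O}(\theta)$, where $0<\eta<1/2$. The outlier distribution $\mathcal D_{\mathcal O}(\theta)$ is arbitrary. For $G\sim\mathcal D_{\mathcal I}(\theta)$ we have $\mathbb EG=\nabla\mathcal L(\theta)$ and $\mathbb E\|G-\mathbb EG\|^q\le B^q$, where $q>1$.*

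The second describes what remains after the samples have been robustly averaged.

**Assumption 4 (bounded error).** *A query at $\theta$ returns $g(\theta)$, where $g$ is a fixed map such that*
$$\|g(\theta)-\nabla\mathcal L(\theta)\|^2\le\Delta^2+\alpha^2\|\nabla\mathcal L(\theta)\|^2,\qquad \Delta>0,\quad 0\le\alpha<1 .$$

An *instance* is an objective together with an oracle. An *algorithm* knows all the parameters, makes $T$ adaptive and possibly random queries, and returns any point $\widehat\theta$. It *succeeds* if (1) holds.

**Proposition 1.** *Grant Assumption 4 and set $r_0=\Delta/\sqrt{1-\alpha^2}$ and $r_1=2\Delta/(1-\alpha^2)$.*

1. *A uniformly chosen iterate of gradient descent with step size $1/L$, started at $0$, satisfies $\mathbb E\|\nabla\mathcal L(\widehat\theta)\|^2\le r_0^2+L^2R^2/((1-\alpha^2)T)$.*
2. *For $r>r_1$, a deterministic algorithm succeeds with a number of queries independent of $d$.*
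3. *For $r>r_0$, a deterministic algorithm succeeds with at most $\big(1+\frac{8LR}{(1-\alpha)(r-r_0)}\big)^d$ queries.*

The proof is in Appendix A.4. The first two statements are standard, and the third follows from Brouwer's theorem. For $\alpha=0$, no algorithm can do better than $r_0=\Delta$, because the oracle $g(\theta)=L\theta$ is valid for both objectives $\frac L2\|\theta\|^2\pm\Delta\theta_1$. It remains to understand the targets between $r_0$ and $r_1$.

## 3 Non-Convex Objectives

The critical confidence level is given by the continuous increasing function
$$p_\star(x)=\begin{cases}\sqrt{1-1/x^2},&1<x\le\sqrt2,\\ x/2,&\sqrt2\le x\le2.\end{cases}$$
It is attained by the following descent method, which damps large gradients.

> **Algorithm 1: Damped descent.**
> **Input:** error level $\Delta$, target $r\in(\Delta,2\Delta]$, radius $R$, horizon $T$.
> 1. Set $\theta_0=0$ and $\beta=R\sqrt{(r^2-\Delta^2)/T}$.
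> 2. For $0\le t<T$, query $g_t=g(\theta_t)$ and set $\theta_{t+1}=\theta_t-\dfrac{2\beta\, g_t}{r^2-\Delta^2+\|g_t\|^2}$.
> 3. If $\|g_t\|\le r-\Delta$ for some $t$, return that $\theta_t$. Otherwise return one of $\theta_0,\dots,\theta_{T-1}$ uniformly at random.

**Theorem 1 (Critical confidence).** *Grant Assumption 4 with $\alpha=0$, and let $\Delta<r<2\Delta$.*

1. *On every instance, Algorithm 1 succeeds with probability at least*
$$p_\star(r/\Delta)-\frac{LR}{\sqrt{T(r^2-\Delta^2)}}.$$
2. *For every $\epsilon>0$ there is $K=K(r/\Delta,\epsilon)$ with the following property. If $d\ge K$ and $LR/\Delta\ge K$, then every algorithm with $T\le e^{d/400}$ queries succeeds with probability at most $p_\star(r/\Delta)+\epsilon$ on some instance.*

Theorem 1 is proven in Appendix A.5. Since $K$ does not depend on $d$, we may fix $L$, $R$ and $\Delta$ and let the dimension grow. In view of Proposition 1, the query complexity is then bounded for success probabilities below $p_\star(r/\Delta)$, and is $e^{\Theta(d)}$ above.

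The value $r/(2\Delta)$ comes from a one-dimensional picture. Suppose the oracle always returns $r-\Delta$. The objective could be a sawtooth with slopes $r$ and $r-2\Delta$ and an unknown phase. Any given point then lies on the steep slope with probability $1-r/(2\Delta)$.

Assumption 2 excludes this example, since it forces the oracle to have a zero or a boundary point that is just as good. In high dimension, however, the zero can be hidden. The oracle which hides it is not a gradient field, but we can still superimpose a sawtooth whose slope follows its direction. For $r<\sqrt2\Delta$, a second, transversal sawtooth uses up the remaining error budget.

We now return to corrupted samples. Put $\nu=(\eta/(1-\eta))^{1-1/q}$ and define
$$\Delta_-=\frac{\nu B}{1+\nu},\quad\Delta_+=\frac{\nu B}{1-\nu}\quad(q\ne2),\qquad\quad
\Delta_-=B\sqrt{\frac{\eta}{1-\eta}},\quad\Delta_+=B\sqrt{\frac{\eta}{1-2\eta}}\quad(q=2).$$
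Both quantities are equivalent to $\eta^{1-1/q}B$ as $\eta\to0$. They bracket the minimax bias of mean estimation (Lemmas 1 and 2).

**Theorem 2 (Corrupted samples).** *Grant Assumption 3, and let $\epsilon>0$ and $0<\delta\le1/2$. The implied constants below do not depend on $d$ or $\delta$.*

1. *For $\Delta_+<r\le2\Delta_+$, success probability $p_\star(r/\Delta_+)-\epsilon$ is attainable with $O(1)$ samples.*
2. *Success probability $1-\delta$ is attainable with $O(\log(1/\delta))$ samples if $r>2\Delta_+$, and with $e^{O(d)}\log(1/\delta)$ samples if $r>\Delta_+$.*
3. *For $0<r<2\Delta_-$ there is $K=K(r/\Delta_-,\epsilon)$ with the following property. If $d\ge K$ and $LR/\Delta_-\ge K$, then every algorithm with $T\le e^{d/400}$ samples succeeds with probability at most $r/(2\Delta_-)+\epsilon$ on some instance.*

The proof is in Appendix A.6. For $r=x\,\eta^{1-1/q}B$ with $\sqrt2\le x<2$, both bounds on the critical confidence tend to $x/2$ as $\eta\to0$. They are already close for moderate $\eta$. Take $q=2$, $\eta=0.05$ and $r=0.36B$. Confidence $76\%$ is attainable with a sample size independent of $d$, whereas confidence $79\%$ requires $e^{\Theta(d)}$ samples. For $q=2$, an exponential regime exists for every $\eta<3/7$, since then $\Delta_+<2\Delta_-$.

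No such obstacle appears in mean square.

**Corollary 1.** *Grant Assumption 3. For every $\epsilon>0$, some algorithm achieves $\mathbb E\|\nabla\mathcal L(\widehat\theta)\|^2\le\Delta_+^2+\epsilon$ with a number of samples independent of $d$. If $LR\ge\Delta_-$, no algorithm achieves less than $\Delta_-^2$ on all instances.*

Thus a different algorithm lowers the constant $20/3$ in (2) to $1$, and none goes further. At arbitrarily high confidence the constant becomes $4$, unless the sample size is exponential.

The loss so far is a factor two in the gradient norm. It becomes unbounded when $\alpha>0$. This case arises in Byzantine-robust learning with heterogeneous data, where $\alpha\to1$ at the breakdown point of the analysis (Allouah et al., 2023).

**Proposition 2.** *Grant Assumption 4 and let $r_0<r<r_1$. There is $K=K(r/\Delta,\alpha)$ with the following property. If $d\ge K$ and $LR/\Delta\ge K$, then every algorithm with $T\le e^{d/400}$ queries fails with probability at least $1/K$ on some instance.*

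The proof is in Appendix A.7. Together with Proposition 1, it shows that $r_1$ is the exact threshold for arbitrarily high confidence at subexponential cost. This threshold exceeds the mean-square level $r_0$ by the factor $2/\sqrt{1-\alpha^2}$.

## 4 Strongly Convex Objectives

Let $\mathcal L$ be $\mu$-strongly convex and take $\alpha=0$. Gradient descent then approaches the minimizer to within the optimal distance $\Delta/\mu$, deterministically and at a linear rate. Convexity also rules out the sawtooth. One might therefore expect (1) to be easy for all $r>\Delta$, but it is not.

**Theorem 3.** *Grant Assumption 4 with $\alpha=0$, and let $r<2\Delta/\sqrt3$. There is $K=K(r/\Delta)$ with the following property. If $d\ge K$ and $LR/\Delta\ge K$, then every algorithm with $2\le T\le e^{(d-1)/400}$ queries fails with probability at least $T^{-K}$ on some strongly convex instance with condition number at most $K$.*

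The proof, in Appendix A.8, hides the unused error budget across a narrow valley. Confidence $1-\delta$ thus costs at least $\min(\delta^{-1/K},e^{(d-1)/400})$ queries for small $\delta$. A deterministic algorithm fails with probability zero or one on each instance. Its query complexity is therefore $e^{\Theta(d)}$ for $\Delta<r<2\Delta/\sqrt3$.

## 5 Conclusion

We found the confidence level beyond which locating a near-critical point from inexact gradients becomes exponentially expensive. We deduced the best leading constants, in mean square and at high confidence, for heavy-tailed and contaminated samples.

Two gaps remain. For corrupted samples, our bounds match only as $\eta\to0$ and for $r\ge\sqrt2\Delta_+$. For strongly convex objectives, we treat only the bounded error oracle, and we place the threshold for a logarithmic cost in $1/\delta$ only between $2\Delta/\sqrt3$ and $2\Delta$.

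# Supplementary Material

## A Proofs

Rescaling $\theta$ and $\mathcal L$ preserves $r/\Delta$ and $LR/\Delta$. For each lower bound, it therefore suffices to build instances whose parameters $L$, $R$ and $\Delta$ do not depend on $d$ or $T$.

### A.1 Preliminary lemmas

The estimator in the first lemma is in the spirit of Steinhardt et al. (2018). We use the centre of a smallest enclosing ball to avoid losing a factor two.

**Lemma 1.** *Grant Assumption 3. For every $\epsilon>0$ there is $C=C(\epsilon/B,\eta,q)$ such that, for $\delta\le1/2$, any $n\ge C\log(1/\delta)$ samples at $\theta$ yield an estimate within $\Delta_++\epsilon$ of $\nabla\mathcal L(\theta)$ with probability at least $1-\delta$.*

*Proof.* Take $B=1$, denote the samples by $G_1,\dots,G_n$, and fix a small $h>0$. Call $x\in\mathbb R^d$ *plausible* if some index set $J$ satisfies
$$\Big|\frac{|J|}n-(1-\eta)\Big|\le h,\qquad\Big\|\frac1n\sum_{j\in J}(G_j-x)\Big\|\le h,\qquad\frac1n\sum_{j\in J}\|G_j-x\|^q\le1-\eta+h .$$
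The plausible points form a compact set. We return the centre of its smallest enclosing ball, or $0$ if the set is empty.

We first check that $m=\nabla\mathcal L(\theta)$ is plausible. Choose $M\ge1$ with $M^{1-q}\le h/2$, and let $J$ index the inliers within distance $M$ of $m$. The expectation of $|J|/n$ is within $M^{-q}$ of $1-\eta$. The expectation of the second average has norm at most $M^{1-q}$, and that of the third is at most $1-\eta$. All summands are independent and bounded. Apply Hoeffding's inequality to the scalar averages. Apply the bounded differences inequality to the deviation of the vector average, whose expected norm is at most $M/\sqrt n$. For $C$ large enough, $m$ is then plausible with probability at least $1-\delta$.

It remains to bound the radius $\varrho$ of the ball. Assume $\varrho>0$ and translate the centre to the origin. By minimality, there are plausible points $x_i$ of norm $\varrho$, with index sets $J_i$, and convex weights $\lambda_i$ such that $\sum_i\lambda_ix_i=0$. Put $w_j=\sum_{i:\,j\in J_i}\lambda_i$. Then
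$$\Big\|\sum_{i:\,j\in J_i}\lambda_ix_i\Big\|=\Big\|\sum_{i:\,j\notin J_i}\lambda_ix_i\Big\|\le\varrho\min(w_j,1-w_j)\le\varrho\,w_j^{1/q}(1-w_j)^{1-1/q}.$$
Plausibility gives $\frac1n\sum_{j\in J_i}\langle G_j,x_i\rangle\ge(1-\eta-h)\varrho^2-h\varrho$. Average over $i$ with weights $\lambda_i$, divide by $\varrho$ and use Hölder's inequality:
$$(1-\eta-h)\varrho-h\le(\eta+h)^{1-1/q}\Big(\sum_i\frac{\lambda_i}n\sum_{j\in J_i}\|G_j\|^q\Big)^{1/q}.$$
By Minkowski's inequality, the last factor is at most $(1-\eta+h)^{1/q}(1+\varrho)$. For $q=2$, expanding the square bounds it by $((1-\eta+h)(1+\varrho^2)+2h\varrho)^{1/2}$. At $h=0$, the resulting inequalities read $\varrho\le\nu(1+\varrho)$ and $\varrho^2\le\nu^2(1+\varrho^2)$, that is, $\varrho\le\Delta_+$. Since $\nu<1$, we get $\varrho\le\Delta_++\epsilon$ for small $h$. ∎

**Lemma 2.** *Let $g\in\mathbb R^d$, let $y_0,\dots,y_k$ have norm at most $1$, and let $\lambda_0,\dots,\lambda_k$ be convex weights. There is one distribution $P$ such that, for every $x\in[-1,1]^{k+1}$, we can write $P=(1-\eta)\mathcal D_{\mathcal I}+\eta\mathcal D_{\mathcal O}$, where $\mathcal D_{\mathcal I}$ has mean $g+\Delta_-\sum_j\lambda_jx_jy_j$ and centred $q$-th moment at most $B^q$.*

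*Proof.* Put $\eta'=\eta/(1-\eta)$. Draw $j$ with probability $\lambda_j$, then a sign $\iota$ with conditional mean $\pm x_j$. Let $Q_\pm$ be the distribution of $g+\iota\Delta_-y_j/\eta'$. Take $\mathcal D_{\mathcal I}=(1-\eta')\delta_g+\eta'Q_+$ and $\mathcal D_{\mathcal O}=Q_-$.

The mixture is $(1-2\eta)\delta_g+\eta(Q_++Q_-)$, which does not depend on $x$. The inlier mean is as stated, and the $L^q$ distance from an inlier to $g$ is at most $\Delta_-/\nu$. The distance to the mean is therefore at most $\Delta_-/\nu+\Delta_-$ in general, and at most $\Delta_-/\nu$ for $q=2$. By the definition of $\Delta_-$, the relevant bound equals $B$. ∎

### A.2 A field with a hidden zero

Fix a smooth nondecreasing function $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Call a sequence $z=(z_1,\dots,z_N)$ of unit vectors *admissible* if $|\langle z_i,z_j\rangle|\le1/9$ for $i\ne j$. For such a sequence, set $z_i=0$ for $i\le0$ and $z_i=z_N$ for $i>N$. Define the smooth path
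$$\gamma(t)=z_i+\psi(t-i)(z_{i+1}-z_i),\qquad i\le t\le i+1 .$$
It lies in the unit ball and satisfies
$$\|\gamma(t')-\lambda\gamma(t)\|\ge1/3\qquad\text{for }1\le t'\le N,\quad t\le t'-2,\quad0\le\lambda\le1. \tag{3}$$
Indeed, let $j=\lfloor t'\rfloor$. The vector $z_j+z_{j+1}$ has norm at most $2$. Its inner product with $\gamma(t')$ is at least $8/9$, and its inner product with $\lambda\gamma(t)$ is at most $2/9$.

Let $c=1/40$ and let $D(\theta)$ be the distance from $\theta$ to the path. Define
$$I(\theta)=\{t\in[0,N]:\|\theta-\gamma(t)\|\le6c\},\qquad W_k(\theta)=\int_0^N\psi\Big(2k-\frac{\|\theta-\gamma(t)\|}c\Big)dt\quad(k=1,2,3).$$
The integrands vanish outside $I(\theta)$. This set has diameter at most $2$, by (3) and $12c<1/3$. We have $W_k=0$ if $D\ge2kc$. Since $\gamma$ is $2\|\psi'\|_\infty$-Lipschitz, we also have $W_k\ge c_1:=c/(4\|\psi'\|_\infty)$ if $D\le(2k-\frac32)c$.

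On $\{D<9c/2\}$, let $\bar t(\theta)$ be the average of $t$ weighted by the integrand of $W_3(\theta)$. Set
$$\tau=\bar t-4+8\psi(W_1/c_1),\qquad\rho=\psi(W_2/c_1),\qquad F=\rho\,\gamma(\tau),$$
with $F=0$ where $D\ge4c$. Thus $F$ sends points very close to the path forward along it, points a little further away backward, and distant points to the origin. Finally, define
$$\zeta(\theta)=\psi\Big(\frac{\|\theta-z_N\|}c-1\Big),\qquad\bar u(\theta)=\frac{\theta-F(\theta)}{\|\theta-F(\theta)\|},\qquad u=\zeta\bar u,$$
with $u=0$ where $\zeta=0$. Let $E(\theta)$ be the span of $\theta$ and of those $z_j$ whose index is within distance $7$ of $I(\theta)$.

**Lemma 3.** *For admissible $z$, the following hold.*

1. *We have $\|\theta-F(\theta)\|\ge\min(c/2,\|\theta-z_N\|)$. In particular $u$ is well defined and $\|u\|=\zeta$. For $\|\theta\|\ge2$ we have $u(\theta)=\theta/\|\theta\|$.*
2. *The maps $\rho,\tau,F,\zeta,u$ are smooth on their domains, with first and second derivatives bounded by an absolute constant. The same holds for $\bar u$ on the support of $\zeta$.*
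3. *The space $E(\theta)$ has dimension at most $18$. It contains $u$, $\nabla\rho$ and $\nabla\zeta$ at $\theta$. Where $\tau$ is defined, it also contains $\nabla\tau$ and every $\gamma(t)$ with $|t-\tau|\le1$.*

*Proof.* Let $\gamma(t_0)$, with $t_0\in[0,N]$, be a point of the path nearest to $\theta$. If $D<4c$ then $|\bar t-t_0|\le2$. There are four cases.

- If $D\ge4c$, then $F=0$ lies on the path, so $\|\theta-F\|\ge D$. This case covers $\|\theta\|\ge2$.
- If $2c\le D<4c$, then $\tau\le t_0-2$. For $t_0\ge1$, (3) gives $\|\theta-F\|\ge1/3-4c$. For $t_0<1$ we again have $F=0$.
- If $c/2\le D<2c$, then $\rho=1$. So $F$ lies on the path and $\|\theta-F\|\ge c/2$.
- If $D<c/2$, then $F=\gamma(\tau)$ with $\tau\ge t_0+2$. For $\tau\le N$, (3) gives $\|\theta-F\|\ge1/3-c/2$. Otherwise $F=z_N$.

This proves the first statement.

Each integrand is constant near $\theta=\gamma(t)$, so its first two derivatives in $\theta$ are bounded by absolute constants. They vanish for $t\notin I(\theta)$, hence the $W_k$ have bounded derivatives. So does $\bar t$: write it as $t_0$ plus the weighted average of $t-t_0$, with $t_0$ held fixed, and use $W_3\ge c_1$. The second statement now follows from the chain rule and the first statement.

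For the third, at most $17$ integers lie within distance $7$ of $I(\theta)$. The gradients of $W_k$, $\bar t$ and $\zeta$ are combinations of the vectors $\theta-\gamma(t)$ with $t\in I(\theta)$. Finally, $\tau$ is within distance $5$ of $I(\theta)$, and $\gamma(t)$ involves only indices within distance $1$ of $t$. ∎

**Lemma 4.** *For every $\epsilon>0$ there is $d_0$ such that the following holds for $d\ge d_0$ and $1\le T\le e^{d/400}$. Let $z$ consist of $N=7T+1$ independent uniform unit vectors, conditioned to be admissible. Every algorithm making $T$ queries to $\theta\mapsto(u(\theta),E(\theta))$ returns a point with $\zeta(\widehat\theta)=1$ with probability at least $1-\epsilon$.*

*Proof.* For $k<N$, call $\theta$ *$k$-lucky* if $\|\theta\|<2$ and $\langle\theta,z_j\rangle>1/4$ for some $j>k$.

Let $z$ be admissible. If $I(\theta)$ contains some $t\ge k+1$, then $\gamma(t)$ puts weight at least $1/2$ on some $z_j$ with $j>k$. Hence $\langle\theta,z_j\rangle\ge\frac12-\frac1{18}-6c>\frac14$, and $\theta$ is $k$-lucky. A point that is not $k$-lucky therefore has $I(\theta)\subset[0,k+1)$ and $\zeta(\theta)=1$. The answer at such a point can be computed from $\theta,z_1,\dots,z_{k+7}$, by restricting $I$ and the integrals to $[0,k+1)$ and setting $\zeta=1$.

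Now draw $z$ without conditioning. Simulate the algorithm, answering query $t$ by these restricted formulas with $k=7(t-1)$, or by a fixed default if they are undefined. Count the output as query $T+1$. In this simulation, query $t$ is independent of $(z_j)_{j>7(t-1)}$.

For a unit vector $e$ we have $\mathbb P(\langle z_j,e\rangle\ge x)\le e^{-dx^2/2}$ (Ball, 1997, Lemma 2.2). The probability that $z$ is not admissible, or that some query $t$ is $7(t-1)$-lucky, is thus at most
$$N^2e^{-d/162}+(T+1)Ne^{-d/128}\le128\,e^{d/200-d/162}.$$
This is at most $\epsilon$ for large $d$. On the complementary event, the simulated and true runs agree by induction, and $\zeta(\widehat\theta)=1$. Conditioning on admissibility can only increase the probability of that event. ∎

### A.3 Oscillations along the field

**Lemma 5.** *Let $a,b,\epsilon>0$ and $\ell\ge0$. There is $L_0=L_0(a,b,\ell,\epsilon)$ such that, for $d\ge L_0$ and admissible $z$, there is a random function $f$ with $L_0$-Lipschitz gradient and the following properties.*

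1. *For every realization and every $\theta$,*
$$\nabla f(\theta)=\sigma u(\theta)+u^\perp+e,\qquad-a\le\sigma\le b,\qquad\|u^\perp\|\le\ell\,\zeta(\theta)\frac{\sigma+a}{a+b},\qquad\|e\|\le\epsilon,$$
*where $u^\perp$ is orthogonal to $u(\theta)$. If $\ell=0$, then $e\in E(\theta)$.*
2. *For each fixed $\theta$ with $\zeta(\theta)=1$, we have $\sigma=b$ and $\|u^\perp\|=\ell$ with probability at least $\frac a{a+b}-\epsilon$.*

*Proof.* We choose a small $h>0$ first and a large $\omega$ second. Mollifying step functions gives smooth $1$-periodic functions $S$ and $S_0$ such that:

- $-a\le S'\le b$, with $S'=b$ on a fraction at least $\frac a{a+b}-h$ of the period;
- $|S_0'|\le1$, with equality on a fraction at least $1-h$.

Draw $\xi_0,\xi_1,\xi_2$ uniformly in $(0,1)$ and a uniform unit vector $v$, all independently.

We first round $F$. Let $[x]$ be the largest point of the grid $h(\mathbb Z+\xi_0)$ not exceeding $x$. Put $\chi_0(x)=\psi(\operatorname{dist}(x,\text{grid})/h^2-1)$, which is smooth for $h<1/4$. Define
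$$(w,\chi)=\begin{cases}\big([\rho]\,\gamma([\tau]),\ \chi_0(\rho)\chi_0(\tau)\big)&\text{if }[\rho]>0,\\ \big(0,\ \chi_0(\rho)\big)&\text{otherwise.}\end{cases}$$
The function $\chi$ vanishes near every point where $w$ jumps or the case changes. So $\chi$ is smooth, with first two derivatives bounded in terms of $h$ alone, and $w$ is locally constant on its support.

We have $\|w-F\|=O(h)$. For small $h$, Lemma 3 then gives, on the support of $\zeta$,
$$\|\theta-w\|\ge c/4,\qquad\frac{\theta-w}{\|\theta-w\|}=\bar u+O(h). \tag{4}$$
Let $\Phi=\omega\|\theta-w\|+\xi_1$ and $\Phi_0=\omega^2\langle v,\theta\rangle+\xi_2$. Define
$$A=\ell\,\frac{S'(\Phi)+a}{a+b}\,\psi\Big(2-\frac{\langle v,\bar u\rangle^2}{h^2}\Big),\qquad f=\zeta\chi\Big(\frac{S(\Phi)}\omega+\frac{A\,S_0(\Phi_0)}{\omega^2}\Big),$$
with $f=0$ where $\zeta\chi=0$. By Lemma 3 and (4), $f$ is smooth, and its Hessian is bounded in terms of $a,b,\ell,h,\omega$ only. Differentiating gives
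$$\nabla f=\zeta\chi S'(\Phi)\frac{\theta-w}{\|\theta-w\|}+\zeta\chi A\,S_0'(\Phi_0)\,v+O(1/\omega),$$
where the implied constant depends only on $a,b,\ell,h$.

Where $A\ne0$ we have $|\langle v,\bar u\rangle|\le2h$, so $v$ is within $O(h)$ of a unit vector $v'$ orthogonal to $\bar u$. Take $\sigma=\chi S'(\Phi)$ and $u^\perp=\zeta\chi AS_0'(\Phi_0)v'$. The bound on $u^\perp$ follows from $\chi(S'+a)\le\sigma+a$. The remainder $e$ has norm $O((a+b+\ell)h)+O(1/\omega)$, which is at most $\epsilon$ for suitable $h$ and $\omega$. If $\ell=0$, then $\nabla f$ is a combination of $\theta-w$, $\nabla\zeta$, $\nabla\rho$ and, where defined, $\nabla\tau$. Hence $e\in E(\theta)$ by Lemma 3.

Now fix $\theta$ with $\zeta(\theta)=1$. We have $S'(\Phi)=b$ with probability at least $\frac a{a+b}-h$. The events $\chi\ne1$, $|S_0'(\Phi_0)|\ne1$ and $|\langle v,\bar u\rangle|>h$ have probabilities at most $8h$, $h$ and $1/(dh^2)$. The second statement follows for small $h$ and large $d$. ∎

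**The hard instances.** Draw $z$ as in Lemma 4 and then $f$ as in Lemma 5, both with tolerance $\epsilon'\le1$. For a real number $s$, set
$$\mathcal L(\theta)=f(\theta)+\tfrac12(\|\theta\|-2)_+^2,\qquad g(\theta)=\big(s+(\|\theta\|-2)_+\big)u(\theta). \tag{5}$$
The second term of $\mathcal L$ has the $1$-Lipschitz gradient $(\|\theta\|-2)_+u(\theta)$. For $a\le2$, Assumptions 1 and 2 thus hold with $L=L_0+1$ and $R=5$. Moreover,
$$\nabla\mathcal L-g=(\sigma-s)u+u^\perp+e. \tag{6}$$

Suppose the distribution of the oracle's answer at $\theta$ depends only on $(\theta,u(\theta),E(\theta))$. Then Lemma 4 applies, and $\widehat\theta$ is independent of $f$ given $z$. Lemma 5 yields, for every algorithm with $T\le e^{d/400}$,
$$\mathbb P\Big(\|\nabla\mathcal L(\widehat\theta)\|\ge\sqrt{b^2+\ell^2}-\epsilon'\Big)\ge\frac a{a+b}-2\epsilon'. \tag{7}$$
This probability is an average over instances, so (7) also holds for some fixed instance.

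### A.4 Proof of Proposition 1

Write $m_t=\nabla\mathcal L(\theta_t)$ and $g_t=g(\theta_t)$. Assumption 4 reads
$$2\langle m_t,g_t\rangle\ge(1-\alpha^2)\|m_t\|^2+\|g_t\|^2-\Delta^2.$$
Run gradient descent from $0$ with step size $h/L$, where $0<h\le1$. Summing the descent inequality gives
$$\frac1T\sum_{t<T}\Big((1-\alpha^2)\|m_t\|^2+(1-h)\|g_t\|^2\Big)\le\Delta^2+\frac{L^2R^2}{hT}.$$
The choice $h=1$ proves the first statement.

The function $\phi(x)=x-\sqrt{\Delta^2+\alpha^2x^2}$ has slope at least $1-\alpha$, with $\phi(r_0)=0$ and $\phi(r_1)=\Delta$. The triangle inequality gives $\phi(\|m_t\|)\le\|g_t\|$. If $r>r_1$, then $\phi(r)>\Delta$. A small $h$ and a large $T$ then give $\min_t\|g_t\|\le\phi(r)$, and the minimizing iterate succeeds.

For the third statement, query a maximal $h$-separated subset $\{x_i\}$ of the ball of radius $R$, with $h=(1-\alpha)(r-r_0)/(4L)$. It has at most $(1+2R/h)^d$ points. Let $\bar g(\theta)$ be the average of the $g(x_i)$ with weights proportional to $(2h-\|\theta-x_i\|)_+$. This map is continuous on the ball. With $m=\nabla\mathcal L(\theta)$, it satisfies
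$$\|\bar g(\theta)-m\|\le\sqrt{\Delta^2+\alpha^2\|m\|^2}+4Lh.$$
Let $\Pi$ be the projection onto the ball. By Brouwer's theorem, $\theta\mapsto\Pi(\theta-\bar g(\theta))$ has a fixed point, which we return. At this point, either $\bar g=0$, or $\|\theta\|=R$ and $\bar g$ is a negative multiple of $\theta$. In both cases $\langle\bar g,m\rangle\le0$, so $\|m\|\le\|\bar g-m\|$. Hence $\phi(\|m\|)\le4Lh$ and $\|m\|\le r$. ∎

### A.5 Proof of Theorem 1

Take $\Delta=1$ and write $p=p_\star(r)$.

*Upper bound.* If some $\|g_t\|\le r-1$, the algorithm succeeds. Otherwise, fix $t$ and put $s=\|g_t\|>r-1$, $m_t=\nabla\mathcal L(\theta_t)$ and $v_t=2g_t/(r^2-1+s^2)$. We claim that
$$\mathbf 1_{\|m_t\|>r}\le1-p+p\langle m_t,v_t\rangle. \tag{8}$$
If $\|m_t\|>r$, the inequality $2\langle m_t,g_t\rangle\ge\|m_t\|^2+s^2-1$ gives $\langle m_t,v_t\rangle>1$, and (8) holds.

In all cases $\langle m_t,g_t\rangle\ge s^2-s$. The right-hand side of (8) is therefore at least $Q(s)/(r^2-1+s^2)$, where
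$$Q(s)=(1+p)s^2-2ps+(1-p)(r^2-1).$$
For $r\le\sqrt2$, the discriminant of $Q$ is zero. For $r\ge\sqrt2$, we have $Q(r-1)=0$, and the minimizer $r/(r+2)$ of $Q$ is at most $r-1$. In both cases $Q(s)\ge0$, which proves (8).

Since $\|v_t\|^2\le1/(r^2-1)$, smoothness gives
$$\beta\sum_{t<T}\langle m_t,v_t\rangle\le\frac{LR^2}2+\frac{TL\beta^2}{2(r^2-1)}=LR^2 .$$
Averaging (8) over $t$ bounds the failure probability by $1-p+LR/\sqrt{T(r^2-1)}$.

*Lower bound.* Consider the parameters
$$(s,a,b,\ell)=\begin{cases}\Big(\dfrac p{1+p},\ \dfrac1{1+p},\ pr^2,\ r\sqrt{2-r^2}\Big),&r\le\sqrt2,\\[2mm] (r-1,\ 2-r,\ r,\ 0),&r\ge\sqrt2.\end{cases}$$
Using $r^2=1/(1-p^2)$ in the first case, one checks in both cases that
$$a+s=1,\qquad(b-s)^2+\ell^2=1,\qquad b^2+\ell^2=r^2,\qquad\frac b{a+b}=p .$$
The triangle with vertices $(-a,0)$ and $(b,\pm\ell)$ thus lies in the unit disc centred at $(s,0)$.

To leave room for the remainder $e$, choose $r'\in(r,2)$ with $p_\star(r')\le p+\epsilon/2$. Take the four parameters associated with $r'$ and multiply them by some $\vartheta\in(r/r',1)$. The triangle now lies within distance $\vartheta$ of $(s,0)$. We also have $\sqrt{b^2+\ell^2}=\vartheta r'>r$ and $b/(a+b)=p_\star(r')$.

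Use the instances (5) with $\epsilon'<\min(1-\vartheta,\ \vartheta r'-r,\ \epsilon/4)$. Where $\zeta>0$, Lemma 5 places the point $(\sigma,\|u^\perp\|/\zeta)$ in the triangle. Hence (6) gives $\|\nabla\mathcal L-g\|\le\zeta\vartheta+\epsilon'\le1$ everywhere, and $g$ is a valid oracle. By (7), the success probability is at most $p_\star(r')+2\epsilon'\le p+\epsilon$. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

*Upper bounds of Theorem 2.* The algorithms of Proposition 1 and Theorem 1 use the error bound only at the points they query. Run them with $\alpha=0$ and $\Delta$ slightly larger than $\Delta_+$. Answer each of their $T$ queries by Lemma 1, with fresh samples and failure probability $\delta/T$. A union bound gives the second statement. Taking $\delta$ small in terms of $\epsilon$ and using the continuity of $p_\star$ gives the first.

*Lower bound of Theorem 2.* Take $\Delta_-=1$. Choose $b>r$ and $a>0$ such that $\lambda_0:=(a+b)/2<1$ and $b/(a+b)\le r/2+\epsilon/2$. Use the instances (5) with $\ell=0$, $s=(b-a)/2$ and
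$$\epsilon'<\min\big((1-\lambda_0)/18,\ b-r,\ \epsilon/4\big).$$
At each $\theta$, let $y_0=u(\theta)$. Let $y_1,\dots,y_{18}$ be an orthonormal basis of $E(\theta)$, chosen by a fixed rule and padded with zeros. Put $\lambda_j=(1-\lambda_0)/18$ for $j\ge1$.

In (6) we have $|\sigma-s|\le\lambda_0$ and $e\in E(\theta)$. Hence $\nabla\mathcal L(\theta)=g(\theta)+\sum_j\lambda_jx_jy_j$ with all $|x_j|\le1$. Lemma 2 provides an oracle that satisfies Assumption 3 and whose distribution depends only on $(\theta,u(\theta),E(\theta))$. We conclude by (7). ∎

Merad and Gaïffas (2024, Assumption 4) also require the noise to have a diffuse component. To meet this requirement, run the construction with a slightly smaller $B$ and add a small independent Gaussian vector to every sample.

*Proof of Corollary 1.* Combine the first statement of Proposition 1 with Lemma 1 as above. When all the estimates are accurate, the iterates stay in a ball whose radius does not depend on $\delta$ or $d$. Replace the output by $0$ if it lies outside this ball. The event that some estimate is inaccurate then contributes $O(\delta)$ to the mean square, which proves the upper bound.

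By Lemma 2 with $k=0$, the objectives $\frac L2\|\theta\|^2\pm\Delta_-\theta_1$ admit the same sample distribution at every point. Their squared gradient norms average to at least $\Delta_-^2$ everywhere, which proves the lower bound. ∎

### A.7 Proof of Proposition 2

Take $\Delta=1$ and let $\phi$ be as in Appendix A.4. Choose $b\in(r,r_1)$, so that $0<\phi(b)<1$. Then choose $s\in(\phi(b),1)$ and $a\in(0,1-s)$. Use the instances (5) with $\ell=0$, and write $m_0=\nabla\mathcal L-e=(\sigma+(\|\theta\|-2)_+)u$.

If $\sigma\le s$, then $\|m_0-g\|\le s+a<1$. If $\sigma>s$, the inequality $\phi(\sigma)\le\phi(b)$ gives
$$\sigma-s\le(1-c_2)\sqrt{1+\alpha^2\sigma^2},\qquad c_2=\frac{s-\phi(b)}{\sqrt{1+b^2}}\in(0,1).$$
Multiplying by $\zeta\le1$ and using $\zeta\sigma\le\|m_0\|$, we get $\|m_0-g\|\le(1-c_2)\sqrt{1+\alpha^2\|m_0\|^2}$.

In both cases, $\|m_0-g\|$ falls short of $\sqrt{1+\alpha^2\|m_0\|^2}$ by at least $\min(c_2,1-s-a)$. Replacing $m_0$ by $m_0+e$ changes each of these two quantities by at most $\epsilon'$. For small $\epsilon'$, the oracle is therefore valid, and (7) gives failure probability at least $a/(2(a+b))$. ∎

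### A.8 Proof of Theorem 3

Let $n=\max(d_0,\lceil400\log T\rceil)$, where $d_0$ is an integer given by Lemma 4 with $\epsilon=1/2$. For large $K$ we have $n\le d-1$. Let $x\in\mathbb R^n$ be the first $n$ coordinates of $\theta$ and let $y$ be the next one. Build the random field $u$ on $\mathbb R^n$. Independently, draw a uniform unit vector $v\in\mathbb R^n$ and a uniform sign $\iota$.

Fix an even $C^2$ function $H$ with $H'(t)=t$ on $[-1,1]$, $|H'|\le2$ and $0\le H''\le1$. For a small $\mu>0$, define
$$\lambda(x)=\frac{1+\langle v,u(x)\rangle}2\in[0,1],\qquad A(x)=\iota\frac{\sqrt8}3\lambda(x),$$
$$\mathcal L(\theta)=\frac\mu2\|\theta\|^2+\frac23\langle v,x\rangle+\frac1\omega H\big(\omega y+A(x)\big),\qquad g(\theta)=\mu\theta+\Big(\frac{u(x)}3,\ H'(\omega y),\ 0\Big).$$
Here $\omega=4C_0/\mu$, and $C_0\ge1$ is an absolute bound on the first two derivatives of $A$, provided by Lemma 3.

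*Conditioning.* The Hessian of the last term of $\mathcal L$ is
$$\omega^{-1}H''\,(\nabla A,\omega,0)(\nabla A,\omega,0)^\top+\omega^{-1}H'\,\nabla^2A.$$
The first matrix is positive semidefinite with norm $O(1/\mu)$. The second has norm at most $\mu/2$. So $\mathcal L$ is $\mu/2$-strongly convex with condition number $O(\mu^{-2})$. Since $\|\nabla\mathcal L(0)\|\le2$, Assumption 2 holds with $R=4/\mu$.

*Validity of the oracle.* The term $\omega^{-1}H'\nabla A$ of the gradient has norm at most $\mu/2$. Without it, the squared norm of $\nabla\mathcal L-g$ is at most
$$\Big\|\frac23v-\frac13u\Big\|^2+A^2\le\frac59-\frac49\langle v,u\rangle+\frac89\lambda^2=1-\frac89\lambda(1-\lambda)\le1 .$$
Hence Assumption 4 holds with $\Delta=1+\mu/2$.

*Failure probability.* The oracle does not depend on $(v,\iota)$, so neither does the output, whose coordinates we again call $x$ and $y$. By Lemma 4, $\|u(x)\|=1$ with probability at least $1/2$. The unit sphere of $\mathbb R^n$ is covered by at most $(3/\mu)^n$ balls of radius $\mu$ centred on it, so each such ball has measure at least $(\mu/3)^n$. The event
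$$\|u(x)\|=1,\qquad\|v-u(x)\|\le\mu,\qquad\iota y\ge0$$
therefore has probability at least $\frac14(\mu/3)^n$. On this event, using $\langle x,u(x)\rangle\ge-2$, we find
$$\langle\nabla_x\mathcal L,u(x)\rangle\ge\frac23-4\mu,\qquad\iota\,\partial_y\mathcal L=\mu|y|+H'(\omega|y|+|A|)\ge|A|\ge\frac{\sqrt8}3(1-\mu).$$
Thus $\|\nabla\mathcal L(\widehat\theta)\|/\Delta\ge2/\sqrt3-O(\mu)$. This exceeds the prescribed ratio $r/\Delta$ for a small enough $\mu$ depending only on that ratio. Finally, $n=O(\log T)$ for $T\ge2$, so $\frac14(\mu/3)^n\ge T^{-K}$ for large $K$. The bound holds on average over $(z,v,\iota)$, and therefore for some fixed instance. ∎
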